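# Four Counts Suffice: Short Proofs of the Exponential Inequality and the Normal Limit for the Median Absolute Deviation

Claude

*Autonomous unpublished manuscript*

## Abstract

Serfling and Mazumder (2009) proved an exponential probability inequality for the median absolute deviation (MAD) of an i.i.d. sample and for its rank-modified versions. We give a short, self-contained proof. A deterministic lemma locates the sample median and MAD together from the numbers of observations in four given intervals, and the binomial tail bound does the rest. The inequality is obtained for every parent distribution $F$, with the original exponent and with the factor 4 in place of 6. The same lemma, with Chebyshev's inequality and the central limit theorem, also gives their theorem on joint asymptotic normality. For this we assume that $F$ is differentiable at its median $\nu$ and at $\nu\pm\zeta$, where $\zeta$ is its MAD, that $F'(\nu)>0$ and $F'(\nu-\zeta)+F'(\nu+\zeta)>0$, and that the ranks used are $n/2+o(\sqrt n)$.

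*AMS Subject Classification:* Primary 62G30; Secondary 62G20, 60E15

*Key words and phrases:* Median absolute deviation; Order statistics; Binomial counts; Exponential inequality; Asymptotic normality.

## 1 Introduction

A sample quantile is easy to study because its position is decided by binomial counts. The sample MAD is harder, since its deviations are measured from a random center and are therefore dependent. We show that four binomial counts nevertheless fix the positions of the median and the MAD simultaneously. This gives short proofs of the main theorem of Serfling and Mazumder (2009), their Theorem 1, and of their limit theorem, Theorem 4. Our numbering of these two theorems matches theirs.

Let $X,X_1,\dots,X_n$ be independent with distribution function $F$. The median of $F$ is $\nu=\inf\{x:F(x)\ge1/2\}$. Writing $G(y)=P(|X-\nu|\le y)$, the MAD of $F$ is $\zeta=\inf\{y:G(y)\ge1/2\}$. Thus
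$$F(\nu-)\le\tfrac12\le F(\nu),\qquad G(\zeta-)\le\tfrac12\le G(\zeta).\tag{1}$$
We call $\nu$ and $\zeta$ *unique* if no other numbers satisfy the respective inequalities. For positive integers $\ell,m\le n+1$, set
$$r=\left\lfloor\frac{n+\ell}{2}\right\rfloor,\qquad s=\left\lfloor\frac{n+m}{2}\right\rfloor,\qquad \widehat\nu_n=X_{r:n},\qquad \widehat\zeta_n=W_{s:n},\tag{2}$$
where $W_i=|X_i-\widehat\nu_n|$ and the subscript $j{:}n$ denotes the $j$th smallest value. The restriction on $\ell$ and $m$ says only that these order statistics exist.

In practice one often averages adjacent order statistics. With $1\le k\le n-1$ and $W_i^*=|X_i-\mathrm{Med}_n|$, the averaged estimators are
$$\mathrm{Med}_n=\tfrac12\left(X_{\lfloor\frac{n+1}2\rfloor:n}+X_{\lfloor\frac{n+2}2\rfloor:n}\right),\qquad \mathrm{MAD}_n^{(k)}=\tfrac12\left(W^*_{\lfloor\frac{n+k}2\rfloor:n}+W^*_{\lfloor\frac{n+k+1}2\rfloor:n}\right).$$
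The usual MAD has $k=1$. Larger $k$ improves the breakdown point of projection-based statistics (Tyler, 1994, and Gather and Hilker, 1997). Whenever we treat this pair, $r$ and $s$ are those of (2) with $\ell=1$ and $m=k$.

Strong consistency of the MAD under regularity conditions goes back to Hall and Welsh (1985). Serfling and Mazumder (2009) deduced it from their exponential inequality, assuming only uniqueness. Their proof of the inequality imports a quantile bound from Serfling (1992), inverts an empirical distribution function with estimated center, and treats the two tails separately, paying for the error of the median in each. Liu, Liu and Hu (2018) follow the same scheme for the bootstrap. The proof below needs none of these steps.

The idea closest to ours is the familiar fact that moving the center by $h$ moves each ordered deviation by at most $h$. As we recall it, this is how Altschuler, Brunel and Malek (2019) reduce MAD bounds to median bounds for contaminated samples from a regular class of distributions. Combined with tail bounds for two order statistics, that fact would also give the factor 4, and we claim no novelty for it. Our simplification is to apply the triangle inequality directly to counts, so that one chain of inequalities replaces both the perturbation bound and the quantile bounds. Since the chain holds at any trial center and radius, it also yields the limit distribution.

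Joint asymptotic normality is due to Falk (1997), and to Serfling and Mazumder (2009) for general fixed $\ell$ and $m$. Their argument conditions on the sample median and uses the Berry–Esseen and Scheffé theorems. Other routes use Hadamard differentiability (van der Vaart, 1998, Chapter 21) or a Bahadur representation (Mazumder and Serfling, 2009). The latter route, as carried out for the bootstrap by Liu, Liu and Hu (2018), needs a preliminary rate of convergence, control of ties, and an oscillation estimate at the random endpoints of the MAD interval. Here counts are evaluated only at nonrandom points. Our final step, a finite covering justified by tightness, is a two-dimensional form of the device of Ghosh (1971).

Section 2 contains the counting lemma, the exponential inequality and strong consistency. Section 3 derives the normal limit from the lemma.

## 2 The Exponential Inequality, and Strong Consistency

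The following result contains Theorem 1 of Serfling and Mazumder (2009), which has the same $\Delta_{\varepsilon,n}$, has the factor 6, and assumes uniqueness.

**Theorem 1** *Let $F$ be arbitrary, let $\varepsilon>0$, and put $h=\varepsilon/2$. Then*
$$P\big(|\widehat\nu_n-\nu|>\varepsilon/2\ \text{ or }\ |\widehat\zeta_n-\zeta|>\varepsilon\big)\le 4e^{-2n\Delta_{\varepsilon,n}^2},\tag{3}$$
*where $\Delta_{\varepsilon,n}=\min\{a_0,b_0,c_0,d_0\}$ and*
$$\begin{aligned}
a_0&=\big(F(\nu+h)-(r-1)/n\big)^+,\\
b_0&=r/n-F(\nu-h),\\
c_0&=\big(F(\nu+\zeta+h)-F(\nu-\zeta-h)-s/n\big)^+,\\
d_0&=s/n-[F(\nu+\zeta-h)-F(\nu-\zeta+h)].
\end{aligned}$$
*The same bound holds for $(\mathrm{Med}_n,\mathrm{MAD}_n^{(k)})$ if $r-1$ is replaced by $r$ in $a_0$.*

Note that $\Delta_{\varepsilon,n}\ge0$. Indeed $r,s\ge n/2$, and the definitions of $\nu$ and $\zeta$ as infima give
$$F(\nu-h)<\tfrac12,\qquad F(\nu+\zeta-h)-F(\nu-\zeta+h)\le G(\zeta-h)<\tfrac12.\tag{4}$$

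The proof rests on a deterministic statement about the counts
$$N(x)=\#\{i:X_i\le x\},\qquad M(x,y)=\#\{i:x-y<X_i\le x+y\}.$$

**Lemma 2** *Let $x,y\in\mathbb R$ and $h>0$. If*
$$N(x-h)<r\le N(x+h)\quad\text{and}\quad M(x,y-h)<s\le M(x,y+h),\tag{5}$$
*then $|\widehat\nu_n-x|\le h$ and $|\widehat\zeta_n-y|\le2h$. If all four inequalities are strict, the conclusion also holds for $(\mathrm{Med}_n,\mathrm{MAD}_n^{(k)})$.*

**Corollary 3** *If $\nu$ and $\zeta$ are unique and $\ell,m=o(n)$, then $(\widehat\nu_n,\widehat\zeta_n)\to(\nu,\zeta)$ almost surely. So does $(\mathrm{Med}_n,\mathrm{MAD}_n^{(k)})$ if $k=o(n)$.*

**Proof of Corollary 3.** Uniqueness gives $F(\nu+h)>1/2$ and $F(\nu+\zeta+h)-F(\nu-\zeta-h)\ge G(\zeta+h/2)>1/2$. With (4) and $r/n,s/n\to1/2$, this shows that $\Delta_{\varepsilon,n}$ has a positive limit. Hence (3) is summable in $n$ for each $\varepsilon>0$, and the Borel–Cantelli lemma applies. □

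**Proof of Lemma 2.** The first pair of inequalities says that $x-h<\widehat\nu_n\le x+h$. So each $W_i$ is within $h$ of $|X_i-x|$, and
$$\#\{i:W_i<y-2h\}\le M(x,y-h)<s\le M(x,y+h)\le\#\{i:W_i\le y+2h\}.$$
Thus $y-2h\le W_{s:n}\le y+2h$.

With strict inequalities, the argument covers the ranks $r+1$ and $s+1$ as well. It places $\mathrm{Med}_n\in[X_{r:n},X_{r+1:n}]$ within $h$ of $x$, and then $\mathrm{MAD}_n^{(k)}\in[W^*_{s:n},W^*_{s+1:n}]$ within $2h$ of $y$. □

The only probabilistic input to Theorem 1 is the bound of Hoeffding (1963): for $S\sim\mathrm{Binomial}(n,p)$ and $t>0$,
$$P(S-np\ge nt)\le e^{-2nt^2},\qquad P(S-np\le-nt)\le e^{-2nt^2}.\tag{6}$$
For completeness, here is its standard proof. The function $\psi(\lambda)=\log(1-p+pe^\lambda)-\lambda p$ has $\psi(0)=\psi'(0)=0$ and $\psi''=q(1-q)\le1/4$, where $q=pe^\lambda/(1-p+pe^\lambda)$. Hence $Ee^{\lambda(S-np)}=e^{n\psi(\lambda)}\le e^{n\lambda^2/8}$. Markov's inequality with $\lambda=\pm4t$ gives (6).

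**Proof of Theorem 1.** We may assume $\Delta_{\varepsilon,n}>0$. By Lemma 2 with $(x,y)=(\nu,\zeta)$, the event in (3) forces at least one of
$$N(\nu+h)\le r-1,\qquad N(\nu-h)\ge r,\qquad M(\nu,\zeta+h)\le s,\qquad M(\nu,\zeta-h)\ge s.$$
Each count is binomial with $n$ trials. The first and third events put the count below its mean by at least $na_0$ and $nc_0$, respectively. The second and fourth put it above its mean by at least $nb_0$ and $nd_0$ (the fourth is empty if $\zeta\le h$). By (6), each has probability at most $e^{-2n\Delta_{\varepsilon,n}^2}$, and adding gives (3). For the averaged estimators, replace the first event by $N(\nu+h)\le r$. □

## 3 The Joint Normal Limit

We now apply Lemma 2 with $h$ of order $n^{-1/2}$. The result contains Theorem 4 of Serfling and Mazumder (2009), in which $\ell$ and $m$ are fixed and $F$ is also assumed continuous near $\nu$ and $\nu\pm\zeta$.

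**Theorem 4** *Let $F$ be differentiable at $\nu$ and $\nu\pm\zeta$, with $f=F'(\nu)>0$ and $g=F'(\nu-\zeta)+F'(\nu+\zeta)>0$. Write*
$$\alpha=F(\nu-\zeta)+F(\nu+\zeta),\qquad\beta=F'(\nu-\zeta)-F'(\nu+\zeta),\qquad\gamma=\beta^2+4(1-\alpha)\beta f.$$
*If $\ell,m=o(\sqrt n)$, then $\sqrt n(\widehat\nu_n-\nu,\widehat\zeta_n-\zeta)$ converges in distribution to the centered normal law with covariances*
$$\sigma_{11}=\frac1{4f^2},\qquad\sigma_{12}=\frac{1-4F(\nu-\zeta)+\beta/f}{4fg},\qquad\sigma_{22}=\frac{1+\gamma/f^2}{4g^2}.\tag{7}$$
*The same holds for $(\mathrm{Med}_n,\mathrm{MAD}_n^{(k)})$ if $k=o(\sqrt n)$.*

In particular, under these assumptions the two estimators are asymptotically independent exactly when $\sigma_{12}=0$. This includes symmetric $F$, for which $\beta=0$ and $F(\nu-\zeta)=1/4$.

**Proof of Theorem 4.** There are no atoms at $\nu$ or $\nu\pm\zeta$. So (1) gives $\zeta>0$ and $F(\nu)=F(\nu+\zeta)-F(\nu-\zeta)=1/2$. Define $U_n$ and $T_n$ by
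$$\frac{N(\nu)-r}{\sqrt n}=-fU_n,\qquad\frac{M(\nu,\zeta)-s}{\sqrt n}=\beta U_n-gT_n.$$
Since $r,s=n/2+o(\sqrt n)$, the central limit theorem shows that the left sides converge jointly to a centered normal pair $(A,B)$. Both variances are $1/4$, and the covariance is
$$P(\nu-\zeta<X\le\nu)-\tfrac14=\tfrac14-F(\nu-\zeta)=\tfrac12(1-\alpha).$$
Hence $(U_n,T_n)$ converges in distribution to $\big(-A/f,\,-(B+\beta A/f)/g\big)$, whose covariances are (7). It remains to show that
$$R_n=\max\big\{|\sqrt n(\widehat\nu_n-\nu)-U_n|,\ |\sqrt n(\widehat\zeta_n-\zeta)-T_n|\big\}\to0\quad\text{in probability}.$$

For $z\in\{\nu,\nu\pm\zeta\}$ and fixed $u$, the difference $N(z+u/\sqrt n)-N(z)$ is binomial up to sign. It has mean $\sqrt n\,F'(z)u+o(\sqrt n)$ and variance $O(\sqrt n)$, so by Chebyshev's inequality it equals $\sqrt n\,(F'(z)u+o_p(1))$. Since $M(x,y)=N(x+y)-N(x-y)$ for $y>0$, it follows that for each fixed $(u,t)$,
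$$\frac{N(\nu+u/\sqrt n)-r}{\sqrt n}=f(u-U_n)+o_p(1),\tag{8}$$
$$\frac{M(\nu+u/\sqrt n,\ \zeta+t/\sqrt n)-s}{\sqrt n}=g(t-T_n)-\beta(u-U_n)+o_p(1).\tag{9}$$

Fix $\delta>0$ and $(u,t)$, and let $E_n=\{|U_n-u|\le\delta,\ |T_n-t|\le\delta\}$. Apply (8) at $u\pm3\delta$ and (9) at $(u,t\pm3\delta)$. On $E_n$ the leading terms have the sign $\pm$, and their absolute values are at least $2f\delta$ and $(2g-|\beta|)\delta\ge g\delta$, respectively. So on $E_n$, apart from an event of probability tending to zero, all four inequalities (5) hold strictly with
$$x=\nu+u/\sqrt n,\qquad y=\zeta+t/\sqrt n,\qquad h=3\delta/\sqrt n.$$
Lemma 2 then gives $R_n\le6\delta+\delta$, for either pair of estimators. Thus $P(E_n\cap\{R_n>7\delta\})\to0$.

Finitely many squares of side $2\delta$ cover $[-K,K]^2$, so
$$\limsup_nP(R_n>7\delta)\le\limsup_nP\big((U_n,T_n)\notin[-K,K]^2\big).$$
The right side tends to zero as $K\to\infty$, because $(U_n,T_n)$ converges in distribution. As $\delta$ is arbitrary, $R_n\to0$ in probability. □

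## References

[1] Altschuler, J., Brunel, V.-E. and Malek, A. (2019). Best arm identification for contaminated bandits. *Journal of Machine Learning Research* **20**. arXiv:1802.09514.

[2] Falk, M. (1997). Asymptotic independence of median and MAD. *Statistics & Probability Letters* **34** 341–345.

[3] Gather, U. and Hilker, T. (1997). A note on Tyler's modification of the MAD for the Stahel–Donoho estimator. *Annals of Statistics* **25** 2024–2026.

[4] Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics* **42** 1957–1961.

[5] Hall, P. and Welsh, A. H. (1985). Limit theorems for the median deviation. *Annals of the Institute of Statistical Mathematics* **37** 27–36.

[6] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

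[7] Liu, Q., Liu, X. and Hu, Z. (2018). Bahadur representations for the bootstrap median absolute deviation and the application to projection depth weighted mean. arXiv:1802.10302.

[8] Mazumder, S. and Serfling, R. (2009). Bahadur representations for the median absolute deviation and its modifications. *Statistics & Probability Letters* **79** 1774–1783.

[9] Serfling, R. (1992). Nonparametric confidence intervals for generalized quantile parameters in multi-sample contexts. In *Nonparametric Statistics and Related Topics* (A. K. Md. E. Saleh, ed.), pp. 121–139. Elsevier.

[10] Serfling, R. and Mazumder, S. (2009). Exponential probability inequality and convergence results for the median absolute deviation and its modifications. *Statistics & Probability Letters* **79** 1767–1773.

[11] Tyler, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Annals of Statistics* **22** 1024–1044.

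[12] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
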